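\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,amsthm,dsfont}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\GAL}{GAL}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sgn}
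\DeclareMathOperator{\Unif}{Unif}

\title{Learning High-Degree Parities:\\ The Initialization Threshold for Shallow and Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether gradient descent learns the parity of all $d$ input bits depends on how the network is initialized. For Rademacher weights perturbed by Gaussian noise of standard deviation $\sigma$, Abbe, Cornacchia, H\k{a}z\l{}a and Kougang-Yombi proved that two-layer ReLU networks succeed if $\sigma=O(1/d)$ and fail if $\sigma$ exceeds a large constant. They left open the threshold and the case of deeper networks. This paper settles both questions for noisy gradient descent with the correlation loss. Almost-full parities are learnable with polynomial resources if and only if $\sigma=O(\sqrt{\log d/d})$, and the negative result holds for every constant depth and every Lipschitz activation. More generally, for i.i.d.\ symmetric weights $w$, we prove upper and lower bounds on the cost of learning in terms of the single function $u\mapsto\E\sin^2(uw)$. We obtain the same threshold for the hinge, squared and logistic losses when the output layer starts at zero and the learning rate and gradient noise are polynomially small. The main tool reduces an arbitrary function of the first layer to a single neuron.
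\end{abstract}

\section{Introduction}

The usual explanation for the hardness of parities is that there are many of them and that they are mutually orthogonal~(\cite{Kea98,AS20}). This explanation says nothing about the \emph{full parity} $x_1\cdots x_d$, or about \emph{almost-full} parities, which omit $O(1)$ coordinates. Any obstacle to learning such a target must come from the network and its initialization.

Abbe, Cornacchia, H\k{a}z\l{}a and Kougang-Yombi~\cite{ACHK25} exhibited such an obstacle. They considered two-layer ReLU networks with hidden weights distributed as $r+\sigma g$, where $r$ is a random sign and $g$ is a standard Gaussian. For $\sigma=O(1/d)$, they showed that the full parity is learned in polynomial time. For $\sigma$ above a sufficiently large constant, they showed that noisy gradient descent (noisy-GD) with the correlation loss needs exponential resources. They asked what happens between these regimes, and whether the negative result extends to deeper networks or to the hinge loss.

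We show that the transition takes place at $\sigma\asymp\sqrt{\log d/d}$, so both of the earlier ranges can be enlarged until they meet. For all $0\le\sigma\le1$, the cost of learning is $\exp(\Theta(\log d+\sigma^2d))$. A two-layer ReLU network achieves the upper bound, and the lower bound holds at any constant depth. In fact, the lower bound allows any computation after the first linear layer, as long as the gradients do not explode.

Our proofs are not specific to Gaussian perturbations. For a symmetric weight distribution, what matters is how close it is to being supported on the odd multiples of one number. For example, with Gaussian biases, weights uniform on $\{\pm1,\pm3\}$ allow learning in polynomial time, while weights uniform on $\{\pm1,\pm2\}$ make the cost exponential.

The main difficulty lies in the depth. In a two-layer network, each coordinate of the gradient involves one neuron. In a deep network it involves all first-layer neurons, and together these may determine the input. We handle this by giving each neuron its own copy of the input. The Fourier spectrum of the resulting function describes a random walk on the hypercube with one step per neuron. This walk is unlikely to end at a given set of more than $d/2$ coordinates unless a single step already has more than $d/2$ coordinates. That leaves a question about one neuron, which Plancherel's theorem answers.

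\section{Related Work}

\paragraph{Learning Parities.}
Sparse parities are learned by standard networks (see, e.g.,~\cite{BEG22}). If both $k$ and $d-k$ are unbounded, permutation symmetry makes parities of degree $k$ hard for noisy-GD~(\cite{AS20,AB22}). For almost-full parities, the closest results are those of~\cite{ACHK25} and of Shoshani and Shamir~\cite{SS25}. The latter prove a lower bound exponential in the degree for every fixed parity under Gaussian initialization. It covers two-layer ReLU networks with the correlation loss and a single ReLU neuron with the squared loss. Barzilai and Shamir~\cite{BS26} study limitations of SGD beyond the statistical query framework, for multi-index models.

\paragraph{The Role of the Initialization.}
Nachum and Yehudayoff~\cite{NY20} learn symmetric functions from a tailored initialization. Abbe and Boix-Adser\`a~\cite{AB22} obtain weak learning of almost-full parities from discrete random weights, and~\cite{ACHK25} obtain perfect accuracy. Our positive result follows the scheme of~\cite{ACHK25}, in which the first gradient of the output layer already classifies all inputs. They treat the perturbation as an error to be absorbed by the margin. We compute the correlation of the perturbed neurons directly.

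\paragraph{Complexity Measures.}
We use the gradient alignment of~\cite{ACHK25} and the comparison with a \emph{junk flow}, which goes back to~\cite{AS20} and also underlies~\cite{AB22,ACHK25,SS25}. For Gaussian weights, neural kernels of any depth are rotation invariant. Yang and Salman~\cite{YS19} ordered their eigenvalues on the hypercube, and Simon et al.~\cite{SDKD21} deduced that kernel regression needs exponentially many samples for the full parity. Our alignment bound does not use rotation invariance, which perturbed Rademacher weights lack. Fourier analysis on the real line was used for other gradient lower bounds in~\cite{Sha18}.

\section{Setting and Informal Contributions}

Inputs $x$ are uniform on $\{\pm1\}^d$, with $d\ge2$, and the target is $f(x)=\chi_S(x)=\prod_{j\in S}x_j$. A network $\NN(x;\theta)$ has $P$ parameters. Its \emph{accuracy} after $T$ steps is $\pr[\sign\NN(x;\theta^T)=f(x)]$, where the probability is over $x$, the initialization and the training. A random variable $Y$ is \emph{$s$-subgaussian} if $\E e^{\lambda Y}\le e^{\lambda^2s^2/2}$ for all $\lambda\in\bR$.

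\begin{definition}[Parity Rate]
For a symmetric distribution $\mu$ on $\bR$, let
\[
p_\mu(u):=\E_{w\sim\mu}\sin^2(uw),\qquad
\rho(\mu):=\max\Big\{\frac12,\ \sup_{u\in\bR}p_\mu(u)\Big\}.
\]
\end{definition}

Rescaling the weights does not change $\rho$. We write $\mu_\sigma$ for the \emph{$\sigma$-perturbed Rademacher} distribution, that is, the law of $r+\sigma g$. In Appendix~\ref{app:rate} we check that
\begin{align}\label{eq:rate}
e^{-\pi^2\sigma^2/4}\le p_{\mu_\sigma}(\pi/2)\le\rho(\mu_\sigma)
\le\frac12\Big(1+e^{-\frac{\pi^2\sigma^2}{2(1+\sigma^2)}}\Big)\le e^{-0.4\min\{\sigma^2,1\}}.
\end{align}

\begin{theorem}[Informal, Threshold]\label{thm:threshold}
Let $|S|=d-O(1)$, and draw the first-layer weights i.i.d.\ from $\mu_\sigma$.
\begin{enumerate}
\item If $\sigma=O(\sqrt{\log d/d})$, then a two-layer ReLU network of polynomial width learns $\chi_S$ perfectly in polynomially many steps. This holds with inverse polynomial gradient noise, with any batch size, and for the correlation, hinge, squared and logistic losses.
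\item If $\sigma=\omega(\sqrt{\log d/d})$, then noisy-GD with the correlation loss and polynomial resources has accuracy at most $\frac12+d^{-\omega(1)}$, on every fully connected network of constant depth with a Lipschitz activation.
\item The conclusion of Part 2 also holds for the hinge, squared and logistic losses, if the output layer starts at zero and the learning rate and noise level are small enough inverse polynomials.
\end{enumerate}
\end{theorem}

This is a special case of a result for general weight distributions.

\begin{theorem}[Informal, General Initializations]\label{thm:general}
Draw the first-layer weights i.i.d.\ from a symmetric subgaussian $\mu$. If the weights or the biases have a bounded density, then noisy-GD with the correlation loss needs resources $\rho(\mu)^{-\Omega(d)}$ to learn any parity of degree at least $d/2$, at any constant depth. Conversely, if $p_\mu(u)=\rho(\mu)$ for some $u\le\poly(d)$, then resources $\poly(d)\,\rho(\mu)^{-O(d)}$ suffice for almost-full parities.
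\end{theorem}

The formal statements are Corollaries~\ref{cor:full}, \ref{cor:almost} and~\ref{cor:mlp}, and Theorem~\ref{thm:losses}. For the negative results we need the following quantity.

\begin{definition}[Gradient Alignment, \cite{ACHK25}]
For a loss $L$, let $\Gamma_f(\theta):=\E_x\nabla_\theta L(\NN(x;\theta),f(x))$. Let $\Gamma_r(\theta)$ be the same expectation with $f(x)$ replaced by an independent random sign. For random $\theta$, put $\GAL_f(\theta):=\E_\theta\|\Gamma_f(\theta)-\Gamma_r(\theta)\|^2$.
\end{definition}

\section{Positive Results}\label{sec:positive}

\begin{definition}[Noisy-(S)GD]
Noisy-SGD with learning rate $\gamma>0$, noise level $\tau$ and batch size $B$ is the iteration
\[
\theta^{t+1}=\theta^t-\gamma\Big(\frac1B\sum_{k=1}^B\nabla_\theta L\big(\NN(x^{t,k};\theta^t),f(x^{t,k})\big)+\xi^t\Big),
\]
with fresh samples $x^{t,k}$ and independent $\xi^t\sim\cN(0,\tau^2\mathbb I_P)$. Noisy-GD is the case $B=\infty$, in which the average is replaced by $\Gamma_f(\theta^t)$.
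\end{definition}

\begin{definition}[Standard Loss]
A loss is \emph{standard} if $\partial_{\hat y}L(\hat y,y)=\ell(\hat y)-y$ for $|\hat y|<1$ and $y=\pm1$, where $\ell$ is odd and $0\le\ell(\hat y)\le\hat y$ on $[0,1)$.
\end{definition}

The correlation loss $-y\hat y$ and the hinge loss $\max\{0,1-y\hat y\}$ are standard with $\ell=0$. So are the squared loss $\frac12(\hat y-y)^2$, with $\ell(\hat y)=\hat y$, and the logistic loss $2\log(1+e^{-y\hat y})$, with $\ell(\hat y)=\tanh(\hat y/2)$.

In this section $\NN(x;\theta)=\sum_{i=1}^nv_i\ReLU(w_i\cdot x+b_i)$, and all parameters are trained. Initially $v=0$, the $w_{ij}$ are i.i.d.\ from a symmetric $\mu$, and the biases are i.i.d.\ and independent of the weights. Fix $R\ge d$. For one neuron $(w,b)$, define
\[
\kappa(w,b):=\E_x[f(x)\ReLU(w\cdot x+b)],\qquad
\cE:=\{\|w\|_1+|b|\le R\},\qquad
\Delta:=\E[\kappa^2\ind_\cE].
\]

\begin{theorem}\label{thm:positive}
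There is an absolute constant $C$ with the following property. Suppose that $\Delta>0$, the loss is standard, and
\[
n\ge\frac{CdR^2}{\Delta},\qquad TB\ge\frac{CR^4(d+\log n)}{\Delta^2},\qquad
\gamma T\le\frac{\Delta}{CnR^4},\qquad \tau\le\frac{\Delta}{CR\sqrt{d+\log(nT)}}.
\]
Then, with probability at least $1-3e^{-d}-n\pr[\cE^c]$, we have $\sign\NN(x;\theta^T)=f(x)$ for all $x\in\{\pm1\}^d$. For noisy-GD, one can take $T=1$.
\end{theorem}

In the next two corollaries $d$ is large enough. We say that a width \emph{suffices} if Theorem~\ref{thm:positive} applies at that width, with some $R=\poly(d)$ and failure probability at most $4e^{-d}$. The parameters $T$, $1/\gamma$ and $1/\tau$ can then be chosen polynomial in the width.

\begin{corollary}\label{cor:full}
Let $S=[d]$ and $\mu=\mu_\sigma$ with $0\le\sigma\le1$. Take $b_i=0$ for even $d$ and $b_i=-1$ for odd $d$. Then a width $n=O(d^4e^{\pi^2\sigma^2d/4})$ suffices.
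\end{corollary}

This is the network of~\cite[Corollary 1]{ACHK25}. The width $O(d^4)$, obtained there for $\sigma=0$, therefore remains sufficient up to $\sigma=O(d^{-1/2})$.

\begin{corollary}\label{cor:almost}
Let $|S|=d-a$ for a fixed $a$. Let $\mu$ be symmetric and $2$-subgaussian, possibly depending on $d$, and let $b_i\sim\cN(0,d^2)$. If $0<u_0\le e^d$ and $p_\mu(u_0)\ge1/3$, then a width
$n=O_a\big(d^{a+6}u_0^4\,p_\mu(u_0)^{-d}\big)$
suffices. In particular, $n=O_a(d^{a+6}e^{\pi^2\sigma^2d/4})$ suffices for $\mu_\sigma$ with $\sigma\le1$.
\end{corollary}

The proofs are in Appendix~\ref{app:positive}.

\section{Negative Results}\label{sec:negative}

We consider all networks of the form
\begin{align}\label{eq:network}
\NN(x;\theta)=\Psi(Wx+b;\eta),\qquad\theta=(W,b,\eta),\quad W\in\bR^{n\times d},\quad b\in\bR^n.
\end{align}
The function $\Psi(z;\eta)$ is arbitrary. We only require that gradients are computed by the chain rule from measurable functions $\nabla_z\Psi$ and $\nabla_\eta\Psi$, with any convention at points of nondifferentiability. Networks without biases are included by fixing $b=0$.

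\begin{definition}[Regular Initialization]
Let $\mu$ be symmetric and $K\ge1$. An initialization is \emph{$(\mu,K)$-regular} if the following hold for some $s>0$:
\begin{enumerate}
\item The entries $W_{ij}\sim\mu$, the biases $b_i$ and the vector $\eta$ are mutually independent.
\item Every $W_{ij}$ and every $b_i-\E b_i$ is $s$-subgaussian.
\item Every $W_{i1}+b_i$ has a density bounded by $K/s$.
\end{enumerate}
\end{definition}

For instance, any rescaling of $\mu_\sigma$ without biases is regular with $K=1+1/\sigma$. Discrete weights are allowed if the biases have a bounded density.

\subsection{Negative Results for the Correlation Loss}

\begin{theorem}\label{thm:negative}
Let $|S|\ge d/2$, and consider a network~\eqref{eq:network} with a $(\mu,K)$-regular initialization $\theta^0$. Suppose that, for an independent $G\sim\cN(0,\mathbb I_P)$,
\[
\E\|\nabla_\theta\NN(x;\theta^0+\lambda G)\|^4\le M^4\qquad\text{whenever }\lambda^2\le T\gamma^2\tau^2.
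\]
Then, after $T$ steps of noisy-(S)GD with the correlation loss,
\[
\pr\big[\sign\NN(x;\theta^T)=f(x)\big]\le\frac12+\frac{M\sqrt T}{\tau}
\Big(4d(Kn)^{1/4}\rho(\mu)^{d/4}+\frac1{2\sqrt B}\Big).
\]
\end{theorem}

We say that a run has \emph{budget} $Q\ge d$ if $P,T,\gamma,\tau,1/\tau\le Q$ and the initial parameters are independent, have means in $[-Q,Q]$, and are $Q$-subgaussian after centering.

\begin{corollary}\label{cor:mlp}
Let $|S|\ge d/2$. Train a fully connected network of depth $D$, with a fixed Lipschitz activation, by noisy-GD with the correlation loss and budget $Q$.
\begin{enumerate}
\item If the $W_{ij}$ have a symmetric law $\mu$ and each $W_{i1}+b_i$ has density at most $Q^2$, then the accuracy is at most $\frac12+Q^{O(D)}\rho(\mu)^{d/4}$.
\item If the $W_{ij}$ are drawn from $\mu_\sigma$ and scaled by a factor of at least $1/Q$, then the accuracy is at most $\frac12+Q^{O(D)}\exp(-\min\{\sigma^2,1\}\,d/10)$.
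\end{enumerate}
\end{corollary}

Corollaries~\ref{cor:almost} and~\ref{cor:mlp} give Parts 1 and 2 of Theorem~\ref{thm:threshold}. They also show that, for $\sigma\le1$ and bounded depth, the least budget needed to learn an almost-full parity to accuracy $2/3$ satisfies $\log Q=\Theta(\log d+\sigma^2d)$. Taking $D=2$ and $Q=\exp(o(d))$ recovers~\cite[Theorems 7 and 8]{ACHK25}, the latter now for every constant $\sigma>0$. For constant $\sigma>0$ and a polynomial budget, the depth may be as large as $o(d/\log d)$.

Theorem~\ref{thm:negative} rests on the following bound, which is our main technical result.

\begin{proposition}\label{prop:fourier}
Let $(W,b)$ be $(\mu,K)$-regular, and let $F:\bR^n\to\bR^m$ be measurable with $\|F\|\le1$. For every $S$ with $|S|\ge d/2-1$,
\[
\E_{W,b}\big\|\E_x[\chi_S(x)F(Wx+b)]\big\|^2\le24Knd^2\rho(\mu)^d.
\]
\end{proposition}

\paragraph{Proof Outline of Proposition~\ref{prop:fourier}.}
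For $n=1$, averaging against $\chi_S$ multiplies the Fourier transform of $F$ by a product of sines and cosines, whose mean square is at most $\rho(\mu)^{d-1}$ when $|S|>d/2$. For general $n$, we write the left-hand side as the mass of the event $A_1\sd\cdots\sd A_n=S$ under a measure on tuples of sets, with one set per neuron. The case $n=1$ controls the tuples in which some $|A_i|>d/2$. A random walk argument shows that the other tuples contribute at most $n(d+1)^22^{-d}$. The full proof is in Appendix~\ref{app:fourier}.

\begin{corollary}\label{cor:gal}
Let $|S|\ge d/2$, let $\theta$ be $(\mu,K)$-regular, and let $L$ be any loss with $|\partial_{\hat y}L(\hat y,1)-\partial_{\hat y}L(\hat y,-1)|\le2$ for all $\hat y$. Then, for every $\Lambda>0$,
\[
\GAL_f(\theta)\le2(d+1)\Big(24Knd^2\Lambda^2\rho(\mu)^d+
\E\big[\|\nabla_\theta\NN\|^2\ind_{\|\nabla_\theta\NN\|>\Lambda}\big]\Big).
\]
\end{corollary}

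\begin{remark}
All four losses above satisfy this hypothesis. For the networks of Corollary~\ref{cor:mlp}(1) with constant depth and polynomial budget, some $\Lambda=\poly(d)$ makes the last term at most $2^{-d}$. Hence $\GAL_f(\theta^0)\le\poly(d)\rho(\mu)^d$. The base $\rho(\mu)$ is optimal whenever $p_\mu$ attains it at a polynomially bounded frequency: the network of Corollary~\ref{cor:almost} has $\GAL_f(\theta^0)=n\E\kappa^2\ge\rho(\mu)^d/\poly(d)$ by Lemma~\ref{lem:almost}.
\end{remark}

\subsection{Negative Results for the Hinge, Squared and Logistic Losses}

For these losses, training on random labels is no longer a pure random walk. We can control it when the output layer starts at zero, as it does in Section~\ref{sec:positive} and in the positive results of~\cite{ACHK25}. Write
\[
\NN(x;\theta)=v\cdot h(x;\psi),\qquad h(x;\psi)=H(Wx+b;\eta),\qquad\psi=(W,b,\eta),\qquad\theta=(v,\psi),
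\]
where $H$ is an arbitrary vector-valued network. We call $\psi$ \emph{$M$-bounded} if $\|h(x;\psi)\|^2+\|\nabla_\psi h(x;\psi)\|_F^2\le M^2$ for every $x\in\{\pm1\}^d$.

\begin{theorem}\label{thm:losses}
Let $|S|\ge d/2$, let $v^0=0$, and let $\psi^0$ be $(\mu,K)$-regular. Let $M\ge1$, and suppose that with probability at least $1-\delta$, every $\psi$ with $\|\psi-\psi^0\|\le1$ is $M$-bounded. Run noisy-GD on all parameters, with a standard loss, $\gamma\le M^{-2}$ and $0<\tau\le1/(16PdT^3)$. Then
\[
\pr\big[\sign\NN(x;\theta^T)=f(x)\big]\le\frac12+\delta+\frac{M\sqrt T}{\tau}\cdot4d(Kn)^{1/4}\rho(\mu)^{d/4}.
\]
\end{theorem}

For the networks of Corollary~\ref{cor:mlp} with constant depth and polynomial budget, one can take $M=\poly(d)$ and $\delta=e^{-d}$ (see Appendix~\ref{app:mlp}). This gives Part 3 of Theorem~\ref{thm:threshold}. Theorem~\ref{thm:positive} puts only upper bounds on $\gamma$ and $\tau$, so the positive and negative results apply to a common range of hyperparameters.

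\section{Other Initializations}

The experiments in~\cite{ACHK25} include several distributions that their theorems do not cover. The table gives the parity rates of these and of some others.

\begin{center}
\begin{tabular}{lll}
\hline
Weight distribution & $\rho(\mu)$ & Polynomial budget suffices\\
\hline
$\Unif\{\pm1\}$ or $\Unif\{\pm1,\pm3\}$ & $1$ & yes\\
$r+\Unif[-\sqrt3\sigma,\sqrt3\sigma]$, $\sigma\le1$ & $1-\Theta(\sigma^2)$ & iff $\sigma=O(\sqrt{\log d/d})$\\
$0$ with probability $q$, otherwise $r$ & $\max\{1/2,1-q\}$ & iff $q=O(\log d/d)$\\
$\Unif\{\pm1,\pm2\}$ & $25/32$ & no\\
Gaussian & $1/2$ & no\\
\hline
\end{tabular}
\end{center}

The rates are computed in Appendix~\ref{app:rate}. The last column follows from Corollaries~\ref{cor:almost} and~\ref{cor:mlp}, after rescaling $\mu$ if necessary. It refers to almost-full parities, noisy-GD with the correlation loss, constant depth, and Gaussian biases of at least inverse polynomial variance. The experiments of~\cite{ACHK25} use small-batch SGD and so lie outside our negative results, but the failures they report for sparsified weights and for $\{\pm1,\pm2\}$ agree with the table.

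In the same setting, there is a dichotomy for every fixed symmetric subgaussian $\mu$ that has a density or is supported on a lattice $\alpha\mathbb Z$. The function $p_\mu$ is continuous, and it either tends to $1/2$ or is periodic. Thus $\rho(\mu)=1$ if and only if $p_\mu(u)=1$ for some $u$, which means that $\mu$ is supported on the odd multiples of $\pi/(2u)$. In that case the cost of learning is polynomial, and otherwise it is $\exp(\Omega(d))$.

\section{Conclusion}

We located the threshold for learning almost-full parities from perturbed Rademacher weights at $\sigma\asymp\sqrt{\log d/d}$, and showed that adding a constant number of layers does not move it. Three questions remain open. First, we identify the exact exponential rate of the gradient alignment, but our bounds on the cost of learning agree only up to a constant factor in the exponent. Second, Theorem~\ref{thm:losses} does not cover large gradient noise or a randomly initialized output layer of standard size. Third, our negative results require large batches. Small batches may behave differently, since one step with $B=1$ adds a multiple of a sign vector to each row of $W$.

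\appendix

\section{Proofs for Section~\ref{sec:positive}}\label{app:positive}

Throughout the appendices we write $p=p_\mu$ and $\rho=\rho(\mu)$, and $\odot$ denotes the entrywise product. We will use the identity
\begin{align}\label{eq:product}
\E_x\big[\chi_A(x)e^{\mathrm iu\,w\cdot x}\big]=\prod_{j\in A}\mathrm i\sin(uw_j)\prod_{j\notin A}\cos(uw_j).
\end{align}
For i.i.d.\ $w_j\sim\mu$, its mean squared modulus is $p(u)^{|A|}(1-p(u))^{d-|A|}$.

\subsection{Proof of Theorem~\ref{thm:positive}}

Write $\kappa_i=\kappa(w_i^0,b_i^0)$ and $h_i^t(x)=\ReLU(w_i^t\cdot x+b_i^t)$.

\paragraph{Margin at initialization.}
Fix $x$. The map $w\mapsto w\odot x$ preserves the law of $w$ and the event $\cE$, and $\kappa(w\odot x,b)=f(x)\kappa(w,b)$. Hence
$f(x)\,\E[\kappa(w,b)\ReLU(w\cdot x+b)\ind_\cE]$
does not depend on $x$. Averaging over $x$ shows that it equals $\Delta$.

Let $\cE_i$ be the event $\cE$ for neuron $i$. The variables $Y_i=f(x)\kappa_ih_i^0(x)\ind_{\cE_i}$ are i.i.d., with $\E Y_i=\Delta$, $|Y_i|\le R^2$ and $\E Y_i^2\le R^2\Delta$. By Bernstein's inequality,
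\[
\pr\Big[\sum_iY_i\le n\Delta/2\Big]\le\exp\Big(-\frac{3n\Delta}{32R^2}\Big)\le e^{-2d}.
\]
Take a union bound over $x$. Except with probability $e^{-d}+n\pr[\cE^c]$, all the events $\cE_i$ hold and
\begin{align}\label{eq:margin}
f(x)\sum_i\kappa_ih_i^0(x)\ge n\Delta/2\qquad\text{for all }x.
\end{align}

\paragraph{Noise.}
Put $\eps=\Delta/(8R)$. Since $\Delta\le R^2$, we have $\eps\le R/8$. By the bound on $\tau$, all $n(d+2)T$ noise coordinates are at most $\eps/3$ in absolute value, except with probability $e^{-d}$. By Hoeffding's inequality and the bound on $TB$, except with probability $e^{-d}$,
\[
\Big|\frac1{TB}\sum_{t,k}f(x^{t,k})h_i^0(x^{t,k})-\kappa_i\Big|\le\eps/3\qquad\text{for all }i.
\]
For noisy-GD this sampling error is absent. We assume from now on that all these events hold.

\paragraph{Dynamics.}
We show by induction that, for all $t\le T$ and all $i$,
\begin{align}\label{eq:induction}
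|v_i^t|\le2R\gamma t,\qquad\|w_i^t-w_i^0\|_1+|b_i^t-b_i^0|\le\frac{\eps t}{6T}.
\end{align}
If~\eqref{eq:induction} holds at time $t$, then $|h_i^t-h_i^0|\le\eps/6$ and $h_i^t\le2R$. For $C\ge384$ it follows that
\[
|\NN(x;\theta^t)|\le4nR^2\gamma T\le\frac{\eps}{12R}<1.
\]
So the derivative of the loss at a sample $x$ is within $\eps/(12R)$ of $-f(x)$, and the gradient with respect to $v_i$ is within $\eps/3$ of $-f(x)h_i^0(x)$. Thus $v_i$ moves by at most $\gamma(R+2\eps/3)\le2R\gamma$. Each of the $d+1\le2R$ hidden parameters of neuron $i$ moves by at most $\gamma(4R\gamma T+\eps/3)\le\gamma\eps$. Since $\gamma T\le1/(12R)$, these moves add up to at most $\eps/(6T)$. This proves~\eqref{eq:induction}.

Summing the updates of $v_i$ and the three errors of size $\eps/3$ gives $|v_i^T/(\gamma T)-\kappa_i|\le\eps$. Therefore
\[
\Big|\frac{\NN(x;\theta^T)}{\gamma T}-\sum_i\kappa_ih_i^0(x)\Big|\le n\Big(2R\eps+\frac{R\eps}6\Big)<\frac{n\Delta}2,
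\]
and the theorem follows from~\eqref{eq:margin}.\qed

\subsection{The Correlation of One Neuron}

\begin{lemma}\label{lem:full}
In the setting of Corollary~\ref{cor:full}, $\E\kappa^2=\Omega(d^{-1}e^{-\pi^2\sigma^2d/4})$.
\end{lemma}

\begin{proof}
Sign changes of the weights preserve $\kappa^2$, so we may take $w=\mathbf 1+\sigma g$ with $g\sim\cN(0,\mathbb I_d)$. Then $\E\kappa^2\ge(\E_g\kappa)^2$. We use the classical representation of the absolute value, as in~\cite{Haa81}:
\[
\ReLU(z)=\frac z2+\frac1\pi\int_0^\infty\frac{1-\cos(uz)}{u^2}\,du.
\]
Affine functions are orthogonal to $f$, and $\E_ge^{\mathrm iu\sigma g\cdot x}=e^{-\sigma^2du^2/2}$ for every $x$. By~\eqref{eq:product},
\[
\E_g\kappa=-\frac1\pi\int_0^\infty u^{-2}e^{-\sigma^2du^2/2}\,
\mathrm{Re}\big[e^{\mathrm iub}(\mathrm i\sin u)^d\big]\,du.
\]
Up to a sign that depends only on $d$, the real part is $\sin^du$ for even $d$ and $\sin^{d+1}u$ for odd $d$. So the integrand has constant sign, and we may restrict it to $[0,\pi/2]$:
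\[
|\E_g\kappa|\ge\frac4{\pi^3}e^{-\pi^2\sigma^2d/8}\int_0^{\pi/2}\sin^{d+1}u\,du
=\Omega\big(d^{-1/2}e^{-\pi^2\sigma^2d/8}\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:almost}
In the setting of Corollary~\ref{cor:almost}, $\E\kappa^2=\Omega_a(d^{-a-2}u_0^{-4}p(u_0)^d)$.
\end{lemma}

\begin{proof}
For fixed $w$, the function $b\mapsto\kappa(w,b)$ is continuous and piecewise linear. It has compact support because $|S|\ge2$. Its second derivative is the signed measure $\E_x[f(x)\delta_{-w\cdot x}]$, whose Fourier transform is~\eqref{eq:product} with $A=S$. By Plancherel's theorem,
\[
I:=\int_\bR\E_w\kappa(w,b)^2\,db=\frac1\pi\int_0^\infty u^{-4}p(u)^{d-a}(1-p(u))^a\,du.
\]
We have $p(0)=0$ and $|p'|\le\E|w_1|\le2$. Choose $u_1\in(0,u_0)$ with $p(u_1)=p(u_0)-1/d$. For large $d$, the interval $[u_1-\frac1{4d},u_1]$ lies in $(0,u_0]$, and on this interval
\[
p(u_0)-\frac3{2d}\le p(u)\le1-\frac1{2d}.
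\]
Since $p(u_0)\ge1/3$, this gives $I=\Omega_a(d^{-a-1}u_0^{-4}p(u_0)^d)$. In particular, $I\ge e^{-6d}$ for large $d$.

Next we discard large biases. Put $Z=w\cdot x$, which is symmetric and satisfies $\pr[Z>y]\le e^{-y^2/(8d)}$ for $y\geq 0$. For every $b$ we have $\E_w\kappa(w,b)^2\le\E\ReLU(Z-|b|)^2$. For $b\le0$ this is Jensen's inequality. For $b>0$, first write $\ReLU(z)=z+\ReLU(-z)$ and drop the affine term. Hence
\[
\int_{|b|>8d}\E_w\kappa(w,b)^2\,db\le\frac23\E\ReLU(Z-8d)^3
\le2\int_0^\infty y^2e^{-8d-2y}\,dy\le\frac I2.
\]
The density of $\cN(0,d^2)$ is $\Omega(1/d)$ on $[-8d,8d]$, so $\E\kappa^2=\Omega(I/d)$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:full} and~\ref{cor:almost}}

In both settings $\mu$ is $2$-subgaussian. Since $\|w\|_1=\max_xw\cdot x$, we have $\pr[\|w\|_1>y]\le2^de^{-y^2/(8d)}$. Take $R=C'd$ in Corollary~\ref{cor:full} and $R=C'd^{3/2}$ in Corollary~\ref{cor:almost}. For a large enough constant $C'$, integrating the tails and using $|\kappa|\le\|w\|_1+|b|$ gives
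\[
\pr[\cE^c]\le e^{-10d},\qquad\E[\kappa^2\ind_{\cE^c}]\le e^{-10d}.
\]
Lemmas~\ref{lem:full} and~\ref{lem:almost} give $\E\kappa^2\ge e^{-6d}$, so $\Delta\ge\frac12\E\kappa^2$. The width $n=\lceil CdR^2/\Delta\rceil$ then obeys the stated bounds, and $n\pr[\cE^c]\le e^{-d}$. The last claim of Corollary~\ref{cor:almost} follows from~\eqref{eq:rate} with $u_0=\pi/2$.\qed

\section{Small Alignment at Any Depth: Proof of Proposition~\ref{prop:fourier}}\label{app:fourier}

\subsection{A Single Neuron}

\begin{lemma}\label{lem:neuron}
Let $(w,b)$ be one neuron of a $(\mu,K)$-regular initialization, and let $h:\bR\to\bR^m$ be measurable with $\|h\|\le1$. If $|A|>d/2$, then
\[
\E_{w,b}\big\|\E_x[\chi_A(x)h(w\cdot x+b)]\big\|^2\le20Kd\rho^d.
\]
\end{lemma}

\begin{proof}
Let $k=|A|$, and assume without loss of generality that $1\in A$. Split $h=h_0+h_1$, where $h_0$ is the restriction of $h$ to $[\E b-2sd,\E b+2sd]$. By Jensen's inequality, the left-hand side for $h_1$ is at most
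\[
\pr\big[|w\cdot x+b-\E b|>2sd\big]\le2e^{-2d^2/(d+1)}\le2e^{-d}\le2\rho^d.
\]
To treat $h_0$, define
\[
\phi(z):=\E_{x_2,\dots,x_d}\Big[\chi_{A\setminus\{1\}}(x)\,h_0\Big(z+\sum_{j\ge2}w_jx_j\Big)\Big].
\]
Then $\E_x[\chi_A(x)h_0(w\cdot x+b)]=\E_{x_1}[x_1\phi(w_1x_1+b)]$. The variable $w_1x_1+b$ is independent of $w_2,\dots,w_d$ and has density at most $K/s$. We apply Jensen's inequality, then Plancherel's theorem and~\eqref{eq:product} in dimension $d-1$. The left-hand side for $h_0$ is at most
\[
\frac Ks\,\E\int\|\phi(z)\|^2dz
=\frac Ks\cdot\frac1{2\pi}\int\|\widehat{h_0}(u)\|^2\,p(u)^{k-1}(1-p(u))^{d-k}\,du.
\]
Since $2k-1\ge d$ and $p(1-p)\le1/4\le\rho^2$,
\[
p^{k-1}(1-p)^{d-k}=\big(p(1-p)\big)^{d-k}p^{2k-1-d}\le\rho^{d-1}\le2\rho^d.
\]
Also $\frac1{2\pi}\int\|\widehat{h_0}\|^2=\int\|h_0\|^2\le4sd$. So the bound for $h_0$ is $8Kd\rho^d$, and the total is at most $2(8Kd+2)\rho^d\le20Kd\rho^d$.
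\end{proof}

\subsection{Random Walks with Short Steps}

\begin{lemma}\label{lem:walk}
Let $A_1,\dots,A_n\subseteq[d]$ be independent, with $A_i$ uniform among the sets of size $k_i\le d/2$. If $|S|>d/2$, then
\[
\pr[A_1\sd\cdots\sd A_n=S]\le n(d+1)^22^{-d}.
\]
\end{lemma}

\begin{proof}
First let $U,A$ be independent uniform sets of sizes $k,l\le d/2$, and fix $Y$ with $|Y|>d/2$. We claim that
\begin{align}\label{eq:twosets}
\pr[U\sd A=Y]\le(d+1)^22^{-d}.
\end{align}
Form $U'$ and $A'$ by including each element independently with probabilities $k/d$ and $l/d$, respectively. The event $\{|U'|=k,\ |A'|=l\}$ has probability at least $(d+1)^{-2}$, because $k$ and $l$ are modes of the two binomial distributions. Conditioned on this event, $(U',A')$ has the law of $(U,A)$.

The set $U'\sd A'$ contains each element independently with probability $q$, where $1-2q=(1-2k/d)(1-2l/d)\ge0$. Thus $q\le1/2$, and
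\[
\pr[U'\sd A'=Y]=\big(q(1-q)\big)^{d-|Y|}q^{2|Y|-d}\le2^{-d}.
\]
This proves~\eqref{eq:twosets}.

Now put $U_0=\emptyset$ and $U_i=A_1\sd\cdots\sd A_i$. If $U_n=S$, then $|U_{i-1}|\le d/2<|U_i|$ for some $i$. Fix $i$, and condition on $A_{i+1},\dots,A_n$ and on $|U_{i-1}|=k\le d/2$. By permutation invariance, $U_{i-1}$ is then a uniform set of size $k$, independent of $A_i$. The event $\{U_n=S,\ |U_i|>d/2\}$ requires that the fixed set $Y=S\sd A_{i+1}\sd\cdots\sd A_n$ has size greater than $d/2$ and equals $U_{i-1}\sd A_i$. Apply~\eqref{eq:twosets} and sum over $i$.
\end{proof}

\subsection{Lemmas~\ref{lem:neuron} and~\ref{lem:walk} imply Proposition~\ref{prop:fourier}}

Suppose first that $d/2-1\le|S|\le d/2$. The columns of $W$ are exchangeable, so the quantity to be bounded depends only on $|S|$. By Parseval's identity it is at most $\binom d{|S|}^{-1}\le2(d+1)2^{-d}$, which is enough. From now on $|S|>d/2$.

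Let $X_1,\dots,X_n$ be independent and uniform on $\{\pm1\}^d$, and let $w_i$ be the $i$-th row of $W$. For fixed $(W,b)$, consider the Fourier expansion on $\{\pm1\}^{nd}$,
\[
F(w_1\cdot X_1+b_1,\dots,w_n\cdot X_n+b_n)=\sum_{\mathbf A}\Phi_{\mathbf A}(W,b)\prod_{i=1}^n\chi_{A_i}(X_i),
\]
where $\mathbf A=(A_1,\dots,A_n)$ ranges over tuples of subsets of $[d]$. Define a measure on tuples by $\nu(\mathbf A):=\E_{W,b}\|\Phi_{\mathbf A}\|^2$. By Parseval's identity, its total mass is at most $1$. It has three further properties.

\begin{enumerate}
\item[(a)] \emph{The quantity to be bounded equals $\nu\{A_1\sd\cdots\sd A_n=S\}$.} Setting all $X_i=x$ gives
\[
\E_x[\chi_S(x)F(Wx+b)]=\sum_{\mathbf A:\ A_1\sd\cdots\sd A_n=S}\Phi_{\mathbf A}(W,b).
\]
Changing the sign of $W_{ij}$ preserves the law of $(W,b)$. It negates $\Phi_{\mathbf A}$ if $j\in A_i$, and leaves it unchanged otherwise. Hence $\E\langle\Phi_{\mathbf A},\Phi_{\mathbf A'}\rangle=0$ whenever $\mathbf A\ne\mathbf A'$.

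\item[(b)] \emph{The mass $\nu(\mathbf A)$ depends only on $(|A_1|,\dots,|A_n|)$.} Permuting the entries of the single row $w_i$ preserves the law of $(W,b)$, and it acts on the coefficients $\Phi_{\mathbf A}$ by permuting the elements of $A_i$.

\item[(c)] \emph{If $|A|>d/2$, then $\nu\{A_i=A\}\le20Kd\rho^d$.} By Parseval's identity in the variables $(X_l)_{l\ne i}$,
\[
\nu\{A_i=A\}=\E\big\|\E_{X_i}[\chi_A(X_i)F(w_1\cdot X_1+b_1,\dots,w_n\cdot X_n+b_n)]\big\|^2.
\]
Condition on $(w_l,b_l,X_l)_{l\ne i}$, which is independent of $(w_i,b_i)$, and apply Lemma~\ref{lem:neuron} to $F$ as a function of its $i$-th argument.
\end{enumerate}

Fix $i$ and $k>d/2$. Given the other sets, exactly one choice of $A_i$ makes the symmetric difference equal to $S$. By (b) and (c),
\[
\nu\{A_1\sd\cdots\sd A_n=S,\ |A_i|=k\}\le\nu\{A_i=[k]\}\le20Kd\rho^d.
\]
Summing over $i$ and $k$, the tuples containing a set of size greater than $d/2$ contribute at most $20Knd^2\rho^d$.

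For the remaining tuples, condition on the sizes. By (b), the sets are then independent and uniform. Lemma~\ref{lem:walk} bounds their contribution by $n(d+1)^22^{-d}\le4nd^2\rho^d$. The proposition follows from (a).\qed

\section{Proofs for Section~\ref{sec:negative}}

\subsection{Proof of Corollary~\ref{cor:gal}}

Let $\beta(\hat y)=\frac12(\partial_{\hat y}L(\hat y,1)-\partial_{\hat y}L(\hat y,-1))$. Then $|\beta|\le1$ and
\[
\Gamma_f-\Gamma_r=\E_x[f(x)\beta(\NN)\nabla_\theta\NN].
\]
Condition on $\eta$, and put $F(z)=\beta(\Psi(z;\eta))\,(\nabla_z\Psi,\nabla_\eta\Psi)(z;\eta)$. Since $\partial_{W_{ij}}\NN=x_j\partial_{z_i}\Psi$, we have $\|F(Wx+b)\|\le\|\nabla_\theta\NN\|$ and
\begin{align}\label{eq:blocks}
\|\Gamma_f-\Gamma_r\|^2\le\sum_{S'\in\{S,\,S\sd\{1\},\dots,\,S\sd\{d\}\}}\big\|\E_x[\chi_{S'}(x)F(Wx+b)]\big\|^2.
\end{align}
Each of these $d+1$ sets has size at least $d/2-1$. Split $F=F\ind_{\|F\|\le\Lambda}+F\ind_{\|F\|>\Lambda}$. Apply Proposition~\ref{prop:fourier} to the first part and Jensen's inequality to the second, and average over $\eta$.\qed

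\subsection{Proof of Theorem~\ref{thm:negative}}

\begin{claim}\label{cl:noise}
Add independent $\cN(0,\lambda^2)$ noise to every trained parameter of a $(\mu,K)$-regular initialization. The result is $(\mu',2K)$-regular for some $\mu'$ with $\rho(\mu')\le\rho(\mu)$.
\end{claim}

\begin{proof}
We may assume $\lambda>0$. From $p_\mu(u)=\frac12(1-\E\cos2uw)$ we get
\[
p_{\mu'}(u)-\tfrac12=e^{-2\lambda^2u^2}\big(p_\mu(u)-\tfrac12\big),
\]
so $\rho(\mu')\le\rho(\mu)$. The new weights and centered biases are $(s+\lambda)$-subgaussian. The new density is at most $\min\{K/s,1/\lambda\}\le(K+1)/(s+\lambda)$.
\end{proof}

In the rest of this appendix, put $\eps:=48Knd^2\rho^d$. Note that
\begin{align}\label{eq:eps}
\big((d+1)^2\eps\big)^{1/4}\le4d(Kn)^{1/4}\rho^{d/4}.
\end{align}

We now use the junk flow argument of~\cite{AS20,AB22}. Let $\mathsf P$ be the law of the training path $(\theta^0,\dots,\theta^T)$. Let $\mathsf J$ be the law of the path with the same initialization and the updates $\theta^{t+1}=\theta^t-\gamma\xi^t$. Under $\mathsf J$, Claim~\ref{cl:noise} applies to each $\theta^t$. Corollary~\ref{cor:gal} with $\Lambda^2=M^2/\sqrt\eps$ gives, since $\Gamma_r=0$,
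\[
\E_{\mathsf J}\|\Gamma_f(\theta^t)\|^2\le2(d+1)\big(\eps\Lambda^2+M^4/\Lambda^2\big)=4(d+1)M^2\sqrt\eps.
\]
The mean squared norm of the batch gradient is larger by at most $M^2/B$.

Given $\theta^t$ and the batch, the two transitions are Gaussians with covariance $\gamma^2\tau^2\mathbb I_P$, and their means differ by $\gamma$ times the batch gradient. By the chain rule and the convexity of relative entropy,
\[
\KL(\mathsf J\,\|\,\mathsf P)\le\frac T{2\tau^2}\Big(4(d+1)M^2\sqrt\eps+\frac{M^2}B\Big).
\]
By Pinsker's inequality and~\eqref{eq:eps}, $\TV(\mathsf J,\mathsf P)$ is at most the error term in the theorem.

Finally, under $\mathsf J$, the law of $(W^Tx+b^T,\eta^T)$ does not depend on $x$, where the superscript denotes time. This is because the entries of $W^T$ are independent and symmetric. Since $f$ is balanced, the accuracy under $\mathsf J$ is at most $1/2$.\qed

\subsection{Proof of Corollary~\ref{cor:mlp}}\label{app:mlp}

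By induction over the layers, the vector of all neuron values and its Jacobian with respect to $\theta$ have norm at most $(C(P+\|\theta\|))^{CD}$. Here $C$ depends only on the activation. For $q\ge2$ and $\lambda^2\le T\gamma^2\tau^2$, subgaussian moment bounds give
\[
\big(\E\|\theta^0+\lambda G\|^q\big)^{1/q}\le Q^{O(1)}\sqrt q.
\]
Since $D\le Q$, we can take $M=Q^{O(D)}$. Part 1 follows from Theorem~\ref{thm:negative} with $s=Q$ and $K=Q^3$. Part 2 is trivial for $\sigma<1/d$. For $\sigma\ge1/d$, the weights have density at most $Qd\le Q^2$, so Part 1 and~\eqref{eq:rate} apply.\qed

We also have $\|\theta^0\|\le Q^{O(1)}$ except with probability $e^{-d}$. The same norm bound therefore gives the values of $M$ and $\delta$ stated after Theorem~\ref{thm:losses}. These values depend only on the architecture and the initialization.

\subsection{Proof of Theorem~\ref{thm:losses}}

Put $r=2\gamma\tau T\sqrt{Pd}$. The assumptions on $\gamma$ and $\tau$ give
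\begin{align}\label{eq:small}
M^2r^2\le4\tau^2T^2Pd\le\frac\tau{4T},\qquad\text{and hence}\qquad r\le Mr\le\frac12.
\end{align}
Let $\cU$ be the set of $(v,\psi)$ such that $\|v\|\le r$ and $\psi$ is $M$-bounded. On $\cU$ we have $|\NN|\le1/2$, so
\[
\Gamma_r=\E_x[\ell(\NN)\nabla_\theta\NN],\qquad\Gamma_f-\Gamma_r=-\E_x[f(x)\nabla_\theta\NN].
\]
We compare three auxiliary path laws. All have the given initialization and updates of the form $\theta^{t+1}=\theta^t-\gamma(V(\theta^t)+\xi^t)$:
\begin{itemize}
\item under $\mathsf P'$, the drift is $V=\ind_\cU\Gamma_f$;
\item under $\mathsf J$, it is $V=\ind_\cU\Gamma_r$;
\item under $\mathsf J_0$, the $v$-component of $V$ is as under $\mathsf J$, and the $\psi$-component is zero.
\end{itemize}
Noisy-GD agrees with $\mathsf P'$ until the path leaves $\cU$. Its accuracy is therefore at most
\begin{align}\label{eq:three}
\pr_{\mathsf J}[\sign\NN(x;\theta^T)=f(x)]+\pr_{\mathsf J}[\exists t\le T:\theta^t\notin\cU]+\TV(\mathsf J,\mathsf P').
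\end{align}

\paragraph{First term.}
Since $\ell$ is odd, the $v$-component of $\ind_\cU\Gamma_r$ is odd in $v$ and its $\psi$-component is even in $v$. As $v^0=0$, the law $\mathsf J$ is invariant under negating all the $v^t$. This negates the output, so the first term is at most $1/2$.

\paragraph{Second term.}
Except with probability $\delta+2PTe^{-2d}$, the unit ball around $\psi^0$ consists of $M$-bounded points and all noise coordinates are at most $2\tau\sqrt d$ in absolute value. In that case $\gamma\|\xi^t\|\le r/T$ for all $t$. On $\cU$,
\[
v-\gamma\E_x[\ell(v\cdot h)h]=\big(\mathbb I-\gamma\E_x[\omega(x)hh^\top]\big)v,
\qquad\omega(x):=\frac{\ell(v\cdot h)}{v\cdot h}\in[0,1],
\]
where $0/0=0$. Since $\gamma M^2\le1$, this matrix has operator norm at most $1$. The $\psi$-component of $\Gamma_r$ has norm at most $M^2r^2\le\tau/(4T)$ on $\cU$. By induction on $t$,
\[
\|v^t\|\le\frac{rt}T,\qquad\|\psi^t-\psi^0\|\le\frac tT\Big(\frac{\gamma\tau}4+r\Big)\le1,
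\]
and the path stays in $\cU$. So the second term is at most $\delta+2PTe^{-2d}\le\delta+\rho^{d/4}/\tau$.

\paragraph{Third term.}
Define
\[
E(\psi):=\Big(\|\E_x[fh]\|^2+\|\E_x[f\nabla_\psi h]\|_F^2\Big)\ind\{\psi\text{ is $M$-bounded}\}.
\]
Then $\ind_\cU\|\Gamma_f-\Gamma_r\|^2\le E(\psi)\le M^2$.

Under $\mathsf J_0$, the vector $\psi^t$ is $\psi^0$ plus independent Gaussian noise, so Claim~\ref{cl:noise} applies. Decompose $E$ as in~\eqref{eq:blocks}, with $F=(H,\nabla_zH,\nabla_\eta H)$. If $\psi$ is $M$-bounded, then $\|F(Wx+b)\|\le M$ for all $x$, so we may replace $F$ by $F\ind_{\|F\|\le M}$. Proposition~\ref{prop:fourier} then gives
\[
\E_{\mathsf J_0}E(\psi^t)\le(d+1)M^2\eps.
\]

Let $Z=d\mathsf J/d\mathsf J_0$. This is a product of $T$ Gaussian likelihood ratios. By~\eqref{eq:small}, the two drifts differ by at most $\tau/(4T)$ everywhere, so each factor has conditional second moment at most $\exp(1/(16T^2))$. Hence $\E_{\mathsf J_0}Z^2\le2$. By the Cauchy--Schwarz inequality and $E\le M^2$,
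\[
\E_{\mathsf J}E(\psi^t)\le\sqrt{2M^2\,\E_{\mathsf J_0}E(\psi^t)}\le M^2\sqrt{2(d+1)\eps}\le M^2\sqrt{(d+1)^2\eps}.
\]
The chain rule gives $\KL(\mathsf J\,\|\,\mathsf P')\le\frac1{2\tau^2}\sum_{t<T}\E_{\mathsf J}E(\psi^t)$. By Pinsker's inequality and~\eqref{eq:eps},
\[
\TV(\mathsf J,\mathsf P')\le\frac{M\sqrt T}\tau\cdot2d(Kn)^{1/4}\rho^{d/4}.
\]
Substituting the three bounds into~\eqref{eq:three} proves the theorem.\qed

\section{Computing the Parity Rate}\label{app:rate}

If $\varphi$ is the characteristic function of $\mu$, then $p_\mu(u)=\frac12(1-\varphi(2u))$.

\paragraph{Proof of~\eqref{eq:rate}.}
For $\mu_\sigma$ we have $\varphi(t)=e^{-\sigma^2t^2/2}\cos t$. By the AM--GM inequality,
\[
p(\pi/2)=\tfrac12\big(1+e^{-\pi^2\sigma^2/2}\big)\ge e^{-\pi^2\sigma^2/4}.
\]
For the upper bound, $-\varphi\le0$ on $[0,\pi/2]$, and $-\varphi\le e^{-\pi^2\sigma^2/2}$ on $[\pi,\infty)$. On $[\pi/2,\pi]$, we use $\cos(\pi-t)\le e^{-(\pi-t)^2/2}$ to get
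\[
-\varphi(t)\le\exp\Big(-\frac{(\pi-t)^2+\sigma^2t^2}2\Big)\le\exp\Big(-\frac{\pi^2\sigma^2}{2(1+\sigma^2)}\Big).
\]
With $m=\min\{\sigma^2,1\}$, the right-hand side is at most $e^{-2m}\le1-0.8m$. This gives the last inequality of~\eqref{eq:rate}, since $1-0.4m\le e^{-0.4m}$.\qed

\paragraph{The other distributions.}
Odd integer weights have $p(\pi/2)=1$. Sparsified signs have $p(u)=(1-q)\sin^2u$. Gaussian weights have $\varphi>0$, so $p<1/2$. For $\Unif\{\pm1,\pm2\}$, we have $p=(5y-4y^2)/2$ with $y=\sin^2u$, and the maximum $25/32$ is attained at $y=5/8$.

For the uniform perturbation with $0<\sigma\le1$, we have $\varphi(t)=\cos t\cdot\frac{\sin y}y$ with $y=\sqrt3\sigma t$. This is nonnegative for $|t|\le\pi/2$. For larger $|t|$, its absolute value is at most $1-\Omega(\sigma^2)$. Since $\varphi(\pi)\le-1+\pi^2\sigma^2/2$, we obtain $1-\rho=\Theta(\sigma^2)$ and $p(\pi/2)\ge1-\pi^2\sigma^2/4$.

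\end{document}
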